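# Global Convergence of Aggressive Extra-Gradient in Per-Category Domain-Adversarial Learning with Interpolating Feature Extractors

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain-adversarial learning is a nonconvex–nonconcave game. Acuna Marrero, Zhang, Law and Fidler proposed to search for its Stackelberg equilibria by extra-gradient with an aggressive look-ahead. We prove global convergence for a version of this method.

The domain classifier is a two-layer Leaky-ReLU network with per-category biases and output weights. Its output layer has weight decay and looks ahead on the current batch. Batches are drawn by category, and pseudo-labels are refreshed at a small fixed rate. The divergence generator is strongly convex on bounded intervals. The label head is fixed, with a smooth convex loss whose minimizers have a margin. The feature extractor interpolates the data up to a linearization error ε.

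From any initialization with hidden weights of full column rank, and with a small constant step, the average source loss and conditional feature gap after N steps are O(1/N + ε²) with high probability. If ε = 0, almost surely every limit point is a global Stackelberg equilibrium. These statements hold with the hidden weight matrix frozen. It may also be trained slowly, at a small failure probability, if the loss has quadratic growth.

With decaying steps, the same scheme can fail forever without an aggressive look-ahead. The argument also gives a target risk bound with no discrepancy term, for arbitrary bounded backbones with a linear last layer.

## Background

In unsupervised domain adaptation, a learner has labeled source data and unlabeled target data. The f-domain-adversarial framework [1, 2] trains a feature extractor against a per-category domain classifier. Its authors identify the desired solution as a Stackelberg equilibrium and propose aggressive extra-gradient (AExG) to find it. They leave open whether training reaches such a point.

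General theory does not settle this question. Extra-gradient methods can be attracted to cycles that contain no stationary point [3]. The known positive results fall into three groups.

- Local analyses assume a start near an equilibrium [4, 5, 6]. Recent work characterizes attainable local minimax limits in smooth games [7].
- Global analyses of extra-gradient assume variational stability or a weak Minty condition [8, 9].
- Global analyses of adversarial networks use linear or quadratic discriminators [10, 11].

We know of no global convergence theorem for domain-adversarial training with a trained nonlinear domain classifier and self-generated categories.

Theorem 2, the main result, gives one for interpolating feature extractors and a fixed label head. The game is nonsmooth, and the follower's problem is nonconcave. The ratio between the two players' learning rates is arbitrary. Theorem 3 shows that the aggressive step cannot be dropped when step sizes decay. Theorem 1 is a simpler use of the same method. It requires no interpolation, and it replaces the discrepancy in the adaptation bound by the under-confidence of the source classifier.

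The proof rests on one symmetry. Dilating both domains about a category's center is equivalent to changing the domain classifier's output weights and biases. This gives a potential in which the adversarial forces cancel exactly. The biases enter the potential with a negative sign, but they cannot run away. After the cancellation, the look-ahead dissipates the spread of the features within each category.

Several ingredients come from earlier work:

- conservation laws from rescaling symmetries [12, 13];
- a look-ahead longer than the update [8, 14];
- reuse of one batch in both half-steps [15];
- the view of discretization as a gradient-norm penalty [16];
- sampling by category [17];
- the offset-optimized variational formula [18].

## Detailed Description

### Setting and f-divergences

The symbol |·| denotes the Euclidean or Frobenius norm, and ‖·‖ the operator norm. There are k categories and a feature extractor g with values in ℝ^q.

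Let P_s^c be the law of source inputs with label c. An *assignment* π gives each target input a category. Let P_t^c be the law of target inputs assigned to c. Categories with no target mass are omitted from all terms that involve the target. The *conditional feature gap* is

$$\Delta=\sum_c\Delta_c,\qquad \Delta_c=\mathbb E\,|g(x)-g(x')|^2,\qquad x\sim P_s^c,\ x'\sim P_t^c\ \text{independent}.$$

It dominates the sum of the squared 2-Wasserstein distances between the conditional feature laws. If Δ = 0, these laws coincide, so every f-divergence between them vanishes.

Let φ be lower semicontinuous, finite on (0, ∞) and strongly convex on bounded intervals, with φ(1) = 0. This covers KL, reverse KL, Jensen–Shannon, squared Hellinger and Pearson χ². For scores v ∈ ℝⁿ, set

$$F(v)=\max_{p\in\text{simplex}}\Big[\langle p,v\rangle-\frac1n\sum_i\varphi(np_i)\Big]=\inf_{o\in\mathbb R}\Big[\frac1n\sum_i\varphi^*(v_i+o)-o\Big].$$

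Thus "mean source score minus F(target scores)" is the variational objective of [1] with the output bias optimized.

Let m_φ be the strong convexity modulus of φ on [0, n]. The maximizer p(v) is unique, equals ∇F(v), and is 1/(n m_φ)-Lipschitz. It is unchanged when a constant is added to all scores. By symmetry, its entries are ordered like those of v, and p(0) is uniform.

### Training algorithm

The per-category domain classifier is

$$\hat h'_c(z)=\langle a_c,\Phi_c(z)\rangle,\qquad \Phi_c(z)=\sigma(Uz+b_c).$$

Here U ∈ ℝ^{m×q}, and σ is the Leaky-ReLU with slope s ∈ (0, 1). Any fixed derivative in [s, 1] may be used at its kink. The matrices A and B have columns a_c and b_c.

A batch consists of n independent draws from each P_s^c and each P_t^c. Write z_{ci} and z'_{ci} for the source and target features. With source losses ℓ_c and weight decay ρ > 0, the batch payoff is

$$\hat V=\hat L+\hat d-\frac\rho2|A|^2,\qquad \hat L=\sum_c\frac1n\sum_i\ell_c(z_{ci}),$$

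$$\hat d=\sum_c\Big[\frac1n\sum_i\hat h'_c(z_{ci})-F\big(\hat h'_c(z'_{c1}),\dots,\hat h'_c(z'_{cn})\big)\Big].$$

Let θ be the parameters of g, restricted to a compact convex set Θ. One step first computes the look-ahead

$$A'=A+\alpha\nabla_A\hat V(\theta,U,B,A).$$

It then evaluates all gradients at (θ, U, B, A′), on the same batch, and updates simultaneously:

$$\begin{aligned}\theta^+&=\operatorname{Proj}_\Theta(\theta-\eta\nabla_\theta\hat V),& A^+&=A+\xi\eta\nabla_A\hat V,\\ B^+&=B+\xi\eta\nabla_B\hat V,& U^+&=U+\nu\xi\eta\nabla_U\hat V.\end{aligned}\tag{1}$$

The ratio ξ > 0 is arbitrary. The number ν ∈ [0, 1] is the relative rate of the hidden weight matrix. Taking α = 0 gives stochastic gradient descent–ascent.

The *standing conditions* are that |g(x)| ≤ M, that U has full column rank with singular values in [μ, Λ], and that

$$0<\alpha\le\frac1{2(\beta+\rho)},\qquad \eta\le\min\Big\{1,\frac{\alpha}{5\xi}\Big\},\qquad \beta:=\frac{4\Lambda^2M^2}{m_\varphi}.\tag{2}$$

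The second inequality makes the look-ahead aggressive: it is at least five times as long as the update.

The letters C, c₁, c₂ denote positive constants. They depend polynomially on the fixed parameters of each statement, their inverses, and the initial norms of A and B. They do not depend on time, on the step sequence, or on ν, ζ and ε below.

### The rescaling identity

Index the points of a batch by i, and let c(i) be the category of point i. Give each source point the weight ω_i = 1/n. Give each target point the weight ω_i = −p_i, where p is the maximizer in F. Within each category that enters d̂,

$$\sum_i\omega_i=0,\qquad\sum_i|\omega_i|=2.\tag{3}$$

Let D_i be the diagonal matrix of activation derivatives at Uz_i + b_{c(i)}. Let G(A) = ∇_A d̂. With sums taken over category c,

$$G_c(A)=\sum_i\omega_i\Phi_c(z_i),\qquad \nabla_{b_c}\hat d=\sum_i\omega_iD_ia_c,\qquad \nabla_{z_i}\hat d=\omega_iU^\top D_ia_c.\tag{4}$$

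**Lemma 1 (rescaling).** *For any matrix E with columns e₁, …, e_k ∈ ℝ^q, put B̃ = B + UE. Then*

$$\sum_i\langle\nabla_{z_i}\hat d,\ z_i-e_{c(i)}\rangle=\langle A,G(A)\rangle-\langle\nabla_B\hat d,\tilde B\rangle.$$

*Proof.* For a point of category c,

$$D_iU(z_i-e_c)=D_i(Uz_i+b_c)-D_i\tilde b_c=\Phi_c(z_i)-D_i\tilde b_c.$$

Take the inner product with ω_i a_c, sum over i, and use (4). ∎

**Lemma 2 (boundedness).** *As long as |g(x)| ≤ M, ‖U‖ ≤ Λ, αρ ≤ 1/2, ξηρ ≤ 1 and η ≤ 1, the matrices A, A′, A⁺, B and B⁺ have norm at most C.*

*Proof.* Each G_c is a difference of two convex combinations of values of Φ_c. Hence |G_c| ≤ 2ΛM. The update can be written as

$$a_c^+=\big(1-\xi\eta\rho(1-\alpha\rho)\big)a_c+\xi\eta\big(G_c(A')-\alpha\rho\,G_c(A)\big).$$

Therefore |a_c⁺| ≤ (1 − ξηρ/2)|a_c| + 4ξηΛM. So |a_c| never exceeds the larger of its initial value and 8ΛM/ρ. This also bounds A′.

If a bias exceeds ΛM in absolute value, its unit has the same slope on all points of that category. Its gradient is then zero by (3) and (4). Otherwise the bias moves by at most 2ξη|a′_c| ≤ C. ∎

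**Lemma 3 (dissipation).** *Under the standing conditions,*

$$\frac{|A^+|^2-|A|^2}{2\xi\eta}\le\langle A',G(A')\rangle-\frac\rho2|A'|^2-c_1\big(|A|^2+|G(0)|^2\big).\tag{5}$$

*In expectation over the batch,*

$$\mathbb E|G(0)|^2\ge s^2\mu^2\Delta/n.\tag{6}$$

*Proof.* First, G is β-Lipschitz. Indeed, let X have rows Φ_c(z′_{ci}) − Φ_c(z′_{c1}). By shift invariance, G_c(A) equals a constant minus Xᵀp(Xa_c). Also ‖X‖² ≤ 4nΛ²M², and p is 1/(n m_φ)-Lipschitz.

Put Y = G(A) − ρA and Y′ = G(A′) − ρA′. Then A′ = A + αY, and (2) gives |Y′ − Y| ≤ |Y|/2. Hence ⟨Y′, Y⟩ ≥ |Y|²/2 and |Y′| ≤ 3|Y|/2. The left side of (5) equals

$$\langle Y',A'\rangle-\alpha\langle Y',Y\rangle+\frac{\xi\eta}2|Y'|^2\le\langle A',G(A')\rangle-\rho|A'|^2-\frac\alpha4|Y|^2.$$

Moreover,

$$|A|\le|A'|+\alpha|Y|,\qquad |G(0)|\le\tfrac32|Y|+(\beta+\rho)|A'|.$$

These inequalities prove (5) for a suitable c₁.

Finally, G_c(0) is the mean of n independent copies of Φ_c(z) − Φ_c(z′). Its second moment is at least 1/n times that of one copy. Since |Φ_c(z) − Φ_c(z′)| ≥ sμ|z − z′|, we obtain (6). ∎

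The dissipation of Δ can be arbitrarily weak, because α may be small and n large. The force exerted by the accumulated weights A therefore cannot be treated as a perturbation. Lemma 1 cancels it exactly.

### Generalization bound

In this section the two domains are arbitrary distributions, and every class has positive source probability. The features are g_t = W_tψ_t, with |ψ_t(x)| ≤ 1 and W_t in the Frobenius ball of radius M.

The label classifier h_t is a bias-free Leaky-ReLU network whose layers have spectral norm at most 1. The loss is its cross-entropy. At every step, the target categories are its current predictions.

The parameters θ = W, A and B follow (1). The backbone ψ_t, the classifier h_t and the matrix U_t may follow *any* rule based on past batches, subject to the standing conditions.

Let p̂_t be the classifier's softmax output, and let Ent denote entropy. Define its *under-confidence* by

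$$\mathcal U_t=\sum_c\mathbb E_{P_s^c}\big[\operatorname{Ent}(\hat p_t)+\log\hat p_{t,c}\big].$$

This is predictive entropy minus cross-entropy, summed over the source classes.

For a 1-Lipschitz map h*: ℝ^q → ℝ^k, let mar_c = h*_c − max_{j≠c} h*_j. Let q_c be the target mass of category c at time t. For a margin γ > 0, the ideal joint risk of g_t is

$$\lambda_t^*=\inf_{h^*}\Big[\Pr_{\rm target}\big(\operatorname{mar}_y(g_t(x))<\gamma\big)+\sum_cq_c\Pr_{P_s^c}\big(\operatorname{mar}_c(g_t(x))<\gamma\big)\Big].$$

**Theorem 1 (bound without a discrepancy term).** *In this setting, assume the standing conditions with η = N^{-1/2}. Let bars denote the expected average over N steps. Then the gap and the target 0–1 risk satisfy*

$$\bar\Delta\le C\big(\max\{\bar{\mathcal U},0\}+N^{-1/2}\big),\qquad \bar R_T\le\bar\lambda^*+\sqrt{\bar\Delta}/\gamma.$$

*The constant does not depend on the backbone or on the distributions.*

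*Proof.* Backpropagation through h_t satisfies Euler's identity: its Jacobian at z, applied to z, is h_t(z). Hence

$$\langle\nabla\ell_c(z),z\rangle=\sum_j\hat p_jh_{t,j}(z)-h_{t,c}(z)=-\operatorname{Ent}(\hat p)-\log\hat p_c.$$

Let Û be the batch version of 𝒰_t. By Lemma 2, |∇_W V̂| ≤ C. Projection does not increase |W|. Lemma 1, applied at A′ with E = 0, gives

$$\frac{|W^+|^2-|W|^2}{2\eta}\le\hat{\mathcal U}-\langle A',G(A')\rangle+\langle\nabla_B\hat d,B\rangle+C\eta.$$

The bias update gives

$$-\frac{|B^+|^2-|B|^2}{2\xi\eta}\le-\langle\nabla_B\hat d,B\rangle.$$

Add these two inequalities to (5), take expectations, and use (6). The bounded potential Ψ = |W|²/2 + (|A|² − |B|²)/(2ξ) then satisfies

$$\mathbb E[\Psi_{t+1}-\Psi_t]\le\eta\,\mathbb E\big[\mathcal U_t-c_1s^2\mu^2\Delta(t)/n\big]+C\eta^2,$$

where Δ(t) is the gap at time t. Summing over t proves the first bound.

The second bound follows the usual joint-risk argument [19]. Let f_c be 1/2 + mar_c/(2γ), clipped to [0, 1]. It is 1/γ-Lipschitz. At a target point with true label y,

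$$\mathbf 1[y\ne c]\le1-f_c+\mathbf 1[\operatorname{mar}_y<\gamma].$$

Also 1 − f_c ≤ 1[mar_c < γ]. The means of f_c ∘ g_t under P_s^c and P_t^c differ by at most √Δ_c/γ. Average over c with weights q_c, take the infimum over h*, and apply Jensen's inequality over time. ∎

### Convergence to Stackelberg equilibria

Now the two domains are finite training sets with uniform distributions. Every class occurs in the source, and there are n_T target points. Put

$$L(\theta)=\sum_c\mathbb E_{P_s^c}\,\ell_c(g_\theta(x)),\qquad\mathcal E(\theta,\pi)=L(\theta)+\Delta(\theta,\pi).$$

**Assumption 1 (label head).** The classifier ĥ is fixed. Each ℓ_c is nonnegative and convex, has an H-Lipschitz gradient, and vanishes at a prototype e_c with |e_c| ≤ M. There is γ > 0 such that ĥ(z) = c whenever z lies within distance γ of {ℓ_c ≤ γ}.

Examples are squared error, squared hinge loss, and label-smoothed cross-entropy minus its minimum, each on a fixed linear head of full rank.

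**Assumption 2 (ε-interpolation).** The set Θ has diameter at most R. On the training points, g_θ is differentiable in θ, with |g_θ(x)| ≤ M and Jacobian norm ‖J_θ(x)‖ ≤ K. For every assignment π there is θ^π ∈ Θ such that

$$|g_\theta(x)-e_{c(x)}-J_\theta(x)(\theta-\theta^\pi)|\le\varepsilon\quad\text{for all }\theta\in\Theta\text{ and all training points }x.$$

Here c(x) is the label of a source point or the assigned category of a target point.

For a linear layer on linearly independent backbone features, Assumption 2 holds with ε = 0 on a sufficiently large ball.

For a nonlinear network, suppose the Jacobians are K′-Lipschitz on Θ. Suppose also that the linearization at some point of Θ can fit the prototypes within Θ, for every assignment. Taylor's theorem then gives ε ≤ 3K′R²/2. For wide smooth networks in the neural tangent scaling, K′ tends to zero with the width [20].

**The game.** Let w = (U, B, A). Let V(θ, w) be the payoff V̂ computed on the full data sets, with categories ĥ ∘ g_θ. A pair (θ, w) is a *global Stackelberg equilibrium* if w maximizes V(θ, ·) and θ minimizes sup_w V(·, w).

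**Refreshing categories.** The initial assignment is arbitrary. At step t, toss an independent coin with success probability ζη_t. On success set π_{t+1} = ĥ ∘ g_{θ_t}. Otherwise keep π_t.

**Theorem 2 (global convergence).** *Suppose Assumptions 1 and 2 hold. Let U₀ have full column rank, with singular values in [2μ, Λ − μ]. Let θ₀ ∈ Θ, A₀ and B₀ be arbitrary. Fix ξ > 0, and fix α as in (2). Assume either that ν = 0, or that ℓ_c(z) ≥ κ|z − e_c|² for some κ > 0 and all |z| ≤ M.*

*There are η̄, ν̄, ζ̄ > 0 such that the following statements hold for deterministic steps 0 < η_t ≤ η̄ and rates ν ≤ ν̄, ζ ≤ ζ̄.*

*(a) Put K_N = 1 + ε²∑_{t<N} η_t. For every δ > 0, with probability at least 1 − δ − CνK_N,*

$$\sum_{t<N}\eta_t\big(\mathcal E(\theta_t,\pi_t)+|A_t|^2\big)\le CK_N/\delta.$$

*In particular, for a constant step η the average is at most (C/δ)(1/(ηN) + ε²).*

*(b) Suppose ε = 0 and ∑η_t = ∞. With probability at least 1 − Cν, the categories change only finitely often, 𝓔(θ_t, π_t) → 0, and A_t → 0. On this event the iterates are bounded, and every limit point is a global Stackelberg equilibrium.*

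*Proof.* Write 𝓔_t = 𝓔(θ_t, π_t). Let τ be the first time at which ‖U_t − U₀‖ > μ. Take η̄ ≤ min{1, α/(5ξ)} and ν̄, ζ̄ ≤ 1. The standing conditions then hold for t < τ.

Let E be the matrix of prototypes. Put B̃ = B + UE and Q = (I + νEᵀE)⁻¹. The potential is

$$\Psi=\frac12|\theta-\theta^\pi|^2+\frac{|A|^2}{2\xi}-\frac{\operatorname{tr}(\tilde BQ\tilde B^\top)}{2\xi}.$$

By Lemma 2, |Ψ_t| ≤ C for t ≤ τ. At time τ this also uses that U has moved by at most C in the last step. In Steps 1–4, fix t < τ and evaluate all gradients at A′.

**Step 1: the feature extractor.** Put v_i = ∇_{z_i}V̂ and Υ = ∑_i |v_i|. A nonnegative function with H-Lipschitz gradient satisfies |∇ℓ|² ≤ 2Hℓ. Together with (3) and (4), this gives

$$\Upsilon^2\le C(\hat L+|A'|^2),\qquad|\nabla_\theta\hat V|\le K\Upsilon.$$

Convexity gives ⟨∇ℓ_c(z), z − e_c⟩ ≥ ℓ_c(z). By Assumption 2 and Lemma 1,

$$\langle\nabla_\theta\hat V,\theta-\theta^\pi\rangle\ge\hat L+\langle A',G(A')\rangle-\langle\nabla_B\hat d,\tilde B\rangle-\varepsilon\Upsilon.$$

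For small η̄, Young's inequality yields

$$\varepsilon\Upsilon+\frac{\eta K^2\Upsilon^2}2\le\frac{\hat L}2+\frac\rho4|A'|^2+C\varepsilon^2.$$

Since projection is nonexpansive and θ^π ∈ Θ,

$$\frac{|\theta^+-\theta^\pi|^2-|\theta-\theta^\pi|^2}{2\eta}\le-\frac{\hat L}2-\langle A',G(A')\rangle+\langle\nabla_B\hat d,\tilde B\rangle+\frac\rho4|A'|^2+C\varepsilon^2.\tag{7}$$

**Step 2: the hidden layer.** Split the gradient in U as

$$\nabla_U\hat d=(\nabla_B\hat d)E^\top+\Xi,\qquad\Xi=\sum_i\omega_iD_ia'_{c(i)}(z_i-e_{c(i)})^\top.\tag{8}$$

Let r² be the sum of |z_i − e_{c(i)}|² over the batch. Since |ω_i| ≤ 1, we have |Ξ| ≤ C(|A′|² + r²). The updates (1) give

$$\tilde B^+-\tilde B=\xi\eta(\nabla_B\hat d)Q^{-1}+\nu\xi\eta\,\Xi E.$$

The function tr(B̃QB̃ᵀ)/2 is convex with gradient B̃Q, and ‖Q‖ ≤ 1. Therefore

$$-\frac{\operatorname{tr}(\tilde B^+Q\tilde B^{+\top})-\operatorname{tr}(\tilde BQ\tilde B^\top)}{2\xi\eta}\le-\langle\nabla_B\hat d,\tilde B\rangle+C\nu(|A'|^2+r^2).\tag{9}$$

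If ν > 0, quadratic growth bounds the mean squared distance of source features from their prototypes by L/κ. The triangle inequality bounds the corresponding target quantity by 2Δ + 2L/κ. Writing 𝔼_t for expectation given the past, we obtain

$$\mathbb E_t\,r^2\le C\mathcal E_t.\tag{10}$$

**Step 3: changes of category.** Suppose a target point x′ has π(x′) = c but ĥ(g_θ(x′)) ≠ c. By Assumption 1, every source point x of class c satisfies

$$\ell_c(g_\theta(x))>\gamma\quad\text{or}\quad|g_\theta(x)-g_\theta(x')|>\gamma.$$

Average over x, and use that x′ has mass at least 1/n_T under P_t^c. This gives

$$\pi\ne\hat h\circ g_\theta\ \Longrightarrow\ \mathcal E(\theta,\pi)\ge\min\{\gamma,\gamma^2\}/n_T.\tag{11}$$

So the conditional probability that the assignment changes at step t is at most Cζη_t𝓔_t. A change increases Ψ by at most R²/2.

**Step 4: descent.** Add (5), (7) and (9). Both ⟨A′, G(A′)⟩ and ⟨∇_B d̂, B̃⟩ cancel. Take conditional expectations, using 𝔼_t L̂ = L, (6), (10) and Step 3. The result is

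$$\frac{\mathbb E_t\Psi_{t+1}-\Psi_t}{\eta_t}\le-\frac L2-\frac{c_1s^2\mu^2}n\Delta-c_1|A_t|^2-\frac\rho4\mathbb E_t|A_t'|^2+C\nu\,\mathbb E_t|A_t'|^2+C(\nu+\zeta)\mathcal E_t+C\varepsilon^2.$$

For small ν̄ and ζ̄, the right side is at most

$$-c_2\big(\mathcal E_t+|A_t|^2+\mathbb E_t|A'_t|^2\big)+C\varepsilon^2.$$

Sum up to the stopping time and use the bound on Ψ:

$$\mathbb E\sum_{t<\min(N,\tau)}\eta_t\big(\mathcal E_t+|A_t|^2+|A_t'|^2\big)\le CK_N.\tag{12}$$

**Step 5: the hidden weights keep full rank.** If ν = 0, then τ = ∞. Otherwise, (1) and (8) telescope to

$$U_t-U_0=\nu(B_t-B_0)E^\top+\nu\xi\sum_{j<t}\eta_j\Xi_j.$$

By Lemma 2, (10) and (12),

$$\mathbb E\|U_{\min(N,\tau)}-U_0\|\le C\nu K_N.$$

Markov's inequality gives Pr(τ ≤ N) ≤ CνK_N. Applying it also to (12) proves (a).

**Step 6: convergence of the last iterate.** Let ε = 0, and let N tend to infinity. Then Pr(τ < ∞) ≤ Cν. By Step 3 and (12), the expected number of changes of assignment before τ is finite.

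Consequently, almost surely on {τ = ∞}, the assignment is eventually some fixed π_∞. Moreover, u_t = 𝓔_t + |A_t|² satisfies ∑η_t u_t < ∞.

Once the assignment is fixed, |u_{t+1} − u_t| ≤ Cη_t. Since ∑η_t = ∞, we have liminf u_t = 0. For any a > 0, each descent from above 2a to below a contributes at least a²/C to ∑η_t u_t. Only finitely many such descents can occur, so u_t → 0.

Let (θ, w) be a limit point. It has A = 0 and 𝓔(θ, π_∞) = 0. By (11), π_∞ = ĥ ∘ g_θ on the target. Within each category that contains target points, all source and target features coincide. Hence every domain classifier has zero adversarial payoff, and

$$V(\theta,\tilde w)=-\frac\rho2|\tilde A|^2\le0=V(\theta,w)\quad\text{for all }\tilde w.$$

For every θ̃, we also have sup V(θ̃, ·) ≥ V(θ̃, w) = L(θ̃) ≥ 0. Thus (θ, w) is a global Stackelberg equilibrium. The same inequalities show that it is a Nash equilibrium. ∎

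### The role of the aggressive step

Theorem 2 permits η_t = η₀/(t + 1) with a fixed look-ahead α. The next result shows what can happen if the look-ahead shrinks with the update.

**Theorem 3 (failure without an aggressive step).** *Fix φ, n, ρ and ξ. There are an instance satisfying Assumptions 1 and 2 with ε = 0, an initialization allowed by Theorem 2, and a constant C with the following property.*

*Run (1) with ν = 0, any refresh probabilities, and deterministic schedules η_t > 0 and α_t ∈ [0, 1/(2ρ)]. Put*

$$S=\sum_t\eta_t(\eta_t+\alpha_t).$$

*With probability at least 1 − CS, the gap satisfies Δ ≥ 1/64 at every step, and no limit point is a global Stackelberg equilibrium.*

In particular, take η_t = η₀/(t + 1) with η₀ small. Descent–ascent, and any look-ahead that is a fixed multiple of η_t, then fail with probability close to one. A fixed α satisfying (2) succeeds almost surely on the same instance, for ζ ≤ ζ̄.

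*Proof.* We may assume that S is small, since otherwise the claim is vacuous for large C.

Take q = m = 1, k = 2, e₁ = 1, e₂ = −1 and ℓ_c(z) = (z − e_c)²/2. Let ĥ classify by sign. There is one source point in each class. Two target points x₁, x₂ are assigned to category 1, and a third to category 2. Let θ ∈ ℝ⁵ list the five features, with Θ the ball of radius 4 about the origin. Both assumptions hold with ε = 0.

Initialize g(x₁) = 5/4 and g(x₂) = 3/4, with the other features at their prototypes. Set U = 1, A = 0 and b₁ = b₂ = 5. All pre-activations are positive throughout Θ, so ∇_B d̂ = 0 always. By Lemma 2, all gradients are bounded and |A′_t − A_t| ≤ Cα_t.

Consider Ψ = |θ − θ^π|²/2 + |A|²/(2ξ), which starts at 1/16. Expand the two squares before projecting, and apply Lemma 1 at A′. The terms ⟨A′, G(A′)⟩ cancel, while the source loss and weight decay contribute nonpositively. Thus

$$\Psi_{t+1}-\Psi_t\le C\eta_t(\eta_t+\alpha_t).$$

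For small S, this keeps |θ_t − θ^π| ≤ 1/2. The projection never acts, and the categories never change.

Let y_t = g_t(x₁) − g_t(x₂). Let n₁, n₂ count the copies of the two points in the batch, and let P₁, P₂ be their total weights under p. Then

$$y_{t+1}-y_t=\eta_ta_1'(P_1-P_2).$$

Suppose y_t > 0. Since the weights are ordered like the scores, P₁ ≥ n₁/n when a′₁ > 0, and P₁ ≤ n₁/n when a′₁ < 0. In either case,

$$y_{t+1}-y_t\ge\eta_ta_1'\frac{n_1-n_2}n\ge\eta_ta_1\frac{n_1-n_2}n-C\eta_t\alpha_t.$$

The weight a₁ is fixed before the batch is drawn. The first terms on the right are therefore martingale differences, with total variance at most CS. By Doob's inequality, their partial sums stay within 1/8 of zero with probability at least 1 − CS.

The other terms sum to at most 1/8 when S is small. Since y₀ = 1/2, induction gives y_t ≥ 1/4 for all t. Hence Δ ≥ y_t²/4 ≥ 1/64.

At any limit point, the two feature laws in category 1 differ. The function b ↦ 𝔼σ(z + b) determines the law of z, so some bias gives different means in the two domains. A small output weight of the appropriate sign then makes V positive. The Stackelberg value of this instance is zero, so the limit point is not an equilibrium. ∎

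### Scope

These theorems do not cover the exact implementation in [1]. That implementation uses momentum, spectral normalization, ordinary batches and a look-ahead in all parameters. Its categories are recomputed at every step, which Theorem 1 allows and Theorem 2 does not. Its label head is trained, and its hidden biases are shared across categories.

Reusing a finite batch is essential to the proof. The guarantees deteriorate with n, and none is claimed for full-batch gradients. In the example of Theorem 3, the initial point is stationary for the full-batch game.

The equilibria reached in Theorem 2 collapse each category that contains target points to a single feature vector. Whether the resulting target labels are correct remains a question about the ideal joint risk. Theorem 1 controls neither that risk nor the source under-confidence.

## References Cited

1. D. Acuna Marrero, G. Zhang, M. Law, S. Fidler. Unsupervised domain adaptation with neural networks. US Patent 11,989,262 B2, 2024.
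2. D. Acuna, G. Zhang, M. Law, S. Fidler. f-Domain-adversarial learning: theory and algorithms. ICML, 2021.
3. Y.-P. Hsieh, P. Mertikopoulos, V. Cevher. The limits of min-max optimization algorithms: convergence to spurious non-critical sets. ICML, 2021.
4. V. Nagarajan, J. Z. Kolter. Gradient descent GAN optimization is locally stable. NeurIPS, 2017.
5. L. Mescheder, A. Geiger, S. Nowozin. Which training methods for GANs do actually converge? ICML, 2018.
6. D. Acuna, M. Law, G. Zhang, S. Fidler. Domain adversarial training: a game perspective. ICLR, 2022.
7. First-order convergence to local minimax points. arXiv:2612.22308, 2026.
8. Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos. Explore aggressively, update conservatively: stochastic extragradient methods with variable stepsize scaling. NeurIPS, 2020.
9. J. Diakonikolas, C. Daskalakis, M. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. AISTATS, 2021.
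10. Y. Balaji et al. Understanding over-parameterization in generative adversarial networks. ICLR, 2021.
11. Q. Lei, J. Lee, A. Dimakis, C. Daskalakis. SGD learns one-layer networks in WGANs. ICML, 2020.
12. S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
13. D. Kunin et al. Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. ICLR, 2021.
14. G. Zhang, P. Poupart, Y. Yu. Optimality and stability in non-convex smooth games. JMLR, 2022.
15. K. Mishchenko et al. Revisiting stochastic extragradient. AISTATS, 2020.
16. M. Rosca, Y. Wu, B. Dherin, D. Barrett. Discretization drift in two-player games. ICML, 2021.
17. G. Kang, L. Jiang, Y. Yang, A. Hauptmann. Contrastive adaptation network for unsupervised domain adaptation. CVPR, 2019.
18. A. Ruderman, M. Reid, D. García-García, J. Petterson. Tighter variational representations of f-divergences via restriction to probability measures. ICML, 2012.
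19. S. Ben-David et al. A theory of learning from different domains. Machine Learning, 2010.
20. C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS, 2020.
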